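# The Price of Resolution in Image-Based Quality Monitoring: From Linear to Quadratic

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many labeled images does an inspection system need to learn a small defect? We study an unknown integer-valued pattern, confined to a window of $k$ pixels and added at a uniformly random position to an unknown texture of $d$ pixels. Here $k^8\le d\le k^C$ for an arbitrary constant $C$. The texture satisfies a sixth-moment bound and may be dependent over an area $R$. An inspector marks a box of $A$ pixels containing the position of the defect. Consider any family of such problems in which detection would be efficient and reliable if the pattern were known. With unlimited computation, $k^2$ images of each class suffice. With polynomial computation, the worst-case number is $A\min(A,R)$, up to a factor $k^{12}$. An explicit method attains the upper bound under any fixed mislabeling rate below one half. The lower bound covers every polynomial-size procedure, uses a watermarked texture, and assumes that the learning with errors or the decisional Diffie–Hellman problem is hard. With pass/fail labels, the price of resolution is therefore linear in $d$ for local textures and quadratic without locality. For Gaussian white noise, we also prove an unconditional, nearly linear lower bound for statistical query algorithms.

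## 1. Introduction

### 1.1 Background and Motivation

An image-based control chart accumulates the output of a classifier trained on in-control (IC) and out-of-control (OC) images. Kang, Jiao, Geng and Nagarajan (2026) build such a chart on a deep convolutional network. They aim to handle textures that have no reference image and that violate the locality and stationarity conditions of Markov field methods (Bui and Apley 2018). Their error bound for $N$ images of $d$ pixels is $N^{-2/(2+d)}$ up to a logarithmic factor. From it they conclude that a finer camera may be unhelpful unless it is needed to reduce mislabeling. Their explanation is that the network has more patterns to search through.

That bound concerns arbitrary Lipschitz functions of all the pixels, and it says almost nothing at $d=512^2$. The effect itself is visible in experiments, however. Pawlowski et al. (2019) find that the required training set grows rapidly as an object shrinks relative to the image. Three questions follow. Is the cost of resolution intrinsic, or a weakness of particular networks? How large is it when locality is dropped? Which kind of label quality offsets it? We answer these questions for small additive defects.

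### 1.2 Literature Review on Learning Small Defects

Learning a local feature from image-level labels is a form of multiple-instance learning, with an image as a bag of patches. Sabato and Tishby (2012) show that the statistical sample complexity grows at most logarithmically with the bag size. For independent instances, Blum and Kalai (1998) give a reduction to learning with one-sided noise, at a cost polynomial in the bag size. For dependent instances, Auer et al. (1998) show that learning rectangles is as hard as learning DNF formulas. These results do not determine how many bags an efficient learner needs.

Multi-target detection recovers a pattern from copies at unknown positions. Bendory et al. (2019) use autocorrelations in white noise, and Little et al. (2026) allow stationary Gaussian noise. We use an inversion formula of Bendory et al. To remove an unknown texture, which may be neither Gaussian nor stationary, we adapt simulation-extrapolation (Cook and Stefanski 1994).

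Gaps between statistical and computational sample sizes go back to Decatur et al. (1999), who hide a cryptographic key in the examples. Yi et al. (2016) prove statistical query gaps caused by flipped labels. Our lower bound uses the encryption scheme of Barak et al. (2010), placed in an image in the manner of a fragile watermark (Wong 1998). We know of no earlier matching computational bounds in terms of resolution, label precision and range of dependence.

### 1.3 Results Overview and Contributions

*Practical Contribution.* We give a method that recovers the defect pattern exactly, up to translation, from sums of products of two and three pixels. It uses no model of the texture and tolerates any fixed rate below $1/2$ of random label errors.

*Theoretical Contribution.* Consider problems that would be easy if the pattern were known. In the worst case over such problems, the sample size for efficient learning is

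$$A\cdot\min(A,R),$$

up to a factor polynomial in the window size $k$. Here $A$ is the area of the inspector's box and $R$ is the area over which the texture is dependent. The lower bound assumes that learning with errors (LWE) or decisional Diffie–Hellman (DDH) is hard. The table shows the resulting orders for $k^8\le d\le k^C$, with powers of $k$ omitted.

| Labels | Unlimited computation | Efficient, local texture | Efficient, no locality |
|---|---|---|---|
| Exact position | $1$ | $1$ | $1$ |
| Box of $A$ pixels | $1$ | $A$ | $A^2$ |
| Pass/fail only | $1$ | $d$ | $d^2$ |

*Managerial Contribution.* In this model, the search difficulty suggested by Kang et al. is real and is computational. In the worst case, no choice of architecture removes it. It is offset by labels that are precise about position, whereas making labels more often correct changes only a constant.

### 1.4 Organization of the Paper

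Section 2 describes the model and Section 3 the method. Section 4 states the theorems and their implications, and Section 5 concludes. The proofs are in the appendix.

## 2. Model Descriptions

### 2.1 Textures and Defects

Images are arrays of integer gray levels on the torus $\Omega=\mathbb Z_D^2$, which has $d=D^2$ pixels. The defect window is $V=\{0,\dots,b-1\}^2$, with $k=b^2$ pixels. We also use a box area $A=a^2\in[1,d]$ and a dependence area $R=r^2\in[k,d]$. The sides $D,b,a,r$ are powers of two. Limits are taken as $k\to\infty$ with

$$k^8\le d\le k^C,\tag{1}$$

where $C\ge 8$ is an arbitrary fixed integer. We write $H=\min(A,R)$.

An IC image is a random *texture* $B$ whose law $P$ satisfies two conditions.

- **(T1)** $\mathbb E B_x^6\le k^6$ for every pixel $x$.
- **(T2)** The restrictions of $B$ to two sets at $\ell_\infty$-distance greater than $5r$ are independent.

When $R=d$, condition (T2) is empty. Stationarity is never assumed.

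A *pattern* is a nonzero function $\theta:\mathbb Z^2\to\{-k,\dots,k\}$ supported in $V$. Write $\theta_j=\theta(\cdot-j)$, viewed on $\Omega$. An OC image is $B+\theta_J$, where $J$ is uniform on $\Omega$ and independent of $B$. An *instance* is a pair $(P,\theta)$. Let $\theta^\circ$ be the translate of $\theta$ whose lexicographically first nonzero pixel is at the origin.

### 2.2 Labels

Partition $\Omega$ into square boxes of area $A$. The training set consists of $N$ flagged and $N$ passed images, all independent. The mislabeling rate $\delta\in[0,1/2)$ is fixed and known.

For a *flagged* image, a uniform position $J$ is drawn and the box $\mathcal A\ni J$ is reported. The image is $B+\theta_J$ with probability $1-\delta$, and $B$ otherwise. A *passed* image has no box, and is OC with probability $\delta$ and IC otherwise. Thus $A=1$ gives exact positions and $A=d$ gives pass/fail labels.

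### 2.3 Learners

The *error* of a classifier is the average of its false alarm and miss probabilities on a new image, which comes without a box. A procedure is *efficient* if it is computed by Boolean circuits of size polynomial in $d$. Circuits read gray levels clipped to $[-d^2,d^2]$. By (T1), clipping alters the samples used below with probability $o(1)$.

A family of instances is *inspectable* if some efficient deterministic classifier $f(\theta^\circ,X)$, which is told the pattern, has error tending to zero uniformly over the family. Such a condition is needed because a defect may be invisible in its texture. A learner *learns* the family if its expected error tends to zero uniformly when it is given the training set in place of the pattern.

## 3. The Proposed Method

### 3.1 Removing the Texture by Extrapolation

For a box $\mathcal A$, let $\mathcal A^+=\mathcal A+V$. For lags $u,v\in V-V$, define

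$$\Phi_u(X)=\sum_{x\in\mathcal A^+}X_xX_{x+u},\qquad \Phi_{u,v}(X)=\sum_{x\in\mathcal A^+}X_xX_{x+u}X_{x+v}.$$

When $i$ independent textures are added to an image, the mean of either statistic is a polynomial of degree at most three in $i$. Its value at $i=-1$ corresponds to removing the texture already present.

Form $\lfloor N/3\rfloor$ disjoint groups, each with one flagged image $X$ and three passed images $Y_1,Y_2,Y_3$. For each statistic $\Phi$, using the box of $X$, compute

$$\widehat\Phi=4\Phi(X)-6\Phi(X+Y_1)+4\Phi(X+Y_1+Y_2)-\Phi(X+Y_1+Y_2+Y_3).\tag{2}$$

Let $\bar\Phi_u$ and $\bar\Phi_{u,v}$ be the averages of (2) over the groups.

### 3.2 Recovering the Defect

Let $\hat u$ be the lexicographically largest lag with $|\bar\Phi_u|\ge(1-2\delta)/2$, or zero if there is none. For $v\in V-V$, set

$$\hat\theta(v)=\text{the integer nearest to }\bar\Phi_{\hat u,v}/\bar\Phi_{\hat u}.\tag{3}$$

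New images are classified by $f(\hat\theta,\cdot)$. Once $\hat\theta=\theta^\circ$, adding it to IC images at uniform positions produces OC images with the correct law and known defect pixels. These can be used to train a fault locator.

### 3.3 Other Types of Defects

The same sample size governs gradient estimation for general defects. In this subsection only, let an OC image $X$ agree with $B$ outside $J+V$ and be arbitrary inside. Let $\phi_x\in[-1,1]$ be any function of the pixels in $x+V$, such as a clipped coordinate of a patch-level gradient. Put $\mathcal N(j)=j+V-V$, the set of windows that meet $j+V$. Training with exact positions uses quantities of the form

$$\Psi=\mathbb E\sum_{x\in\mathcal N(J)}\phi_x(X).$$

The following estimator is similar in spirit to those of positive-unlabeled learning (du Plessis et al. 2014).

**Proposition 1.** *Assume (T2) and $\delta=0$. Let $X$ be a flagged image with box $\mathcal A$, let $Y$ be a passed image, and let $J'$ be an independent uniform position. Then*

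$$\sum_{x\in\mathcal A+V-V}\big(\phi_x(X)-\phi_x(Y)\big)+\sum_{x\in\mathcal N(J')}\phi_x(Y)$$

*has mean $\Psi$ and variance $O(k^2AH)$.*

## 4. Asymptotic Properties

### 4.1 Matching Bounds for Efficient Learning

We begin with what can be achieved, with and without a limit on computation.

**Theorem 1.** *Assume the model of Section 2.*

*(i) Every inspectable family is learned from $N=k^2$ by an exhaustive search that ignores the boxes.*

*(ii) If $N=k^{12}A\min(A,R)$, the estimate (3) equals $\theta^\circ$ with probability $1-O(1/k)$, uniformly over all instances. Hence every inspectable family is learned efficiently from this sample size.*

The converse rests on the following published result. We assume LWE or DDH in the form used there, with hardness against polynomial-size circuits.

**Fact (Barak et al. 2010).** *Assume that LWE or DDH is hard. For every polynomial $L$ there is a polynomial-time public-key scheme for encrypting bits, with an $n$-bit secret key $s$ and negligible decryption error, that has the following property. One oracle answers each circuit $\Gamma$ of size at most $L(n)$ with a fresh encryption of $\Gamma(s)$. Another always answers with a fresh encryption of $0$. No polynomial-size adversary holding the public key distinguishes the two with non-negligible advantage.*

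**Theorem 2.** *Assume that LWE or DDH is hard. For all parameters as in Section 2, including $\delta=0$, there is an inspectable family with a probability distribution on it such that the following hold.*

*(i) Given the pattern, an efficient rule has error $O(1/d)$. On an OC image, it also identifies a $b\times b$ tile meeting the defect with probability $1-O(1/d)$.*

*(ii) Let $1\le N\le A\min(A,R)$. Consider any efficient control chart that receives the training set and then monitors $N$ new independent images. Averaged over the family, its probability of signaling changes by only $o(1)$ when any fixed subset of those images is switched from IC to OC.*

*In particular, with $N\le A\min(A,R)$, every efficient learner has average error at least $1/2-o(1)$.*

**Theoretical implications.** The two theorems determine the worst-case efficient sample size within a factor $k^{12}$. For $d=k^C$, this factor is $d^{12/C}$, and $C$ is arbitrary. With pass/fail labels and $R=d^\lambda$, the exponent of $d$ is therefore $1+\lambda$, up to $12/C$. Some hardness assumption is necessary, since Theorem 1(i) would be efficient if NP had polynomial-size circuits.

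The hard texture consists of scattered grains and sensor noise, with a watermark in its least significant bits. Two ideas drive the proof.

First, the number of grains of each small shape varies from region to region. A large pattern acts like a signed combination of small shapes, so this variation conceals it. Because the counts are overdispersed, the information per image falls from order $1/A$ to order $1/(AH)$.

Second, the watermark is an encrypted parity check, and the defect pattern spells the secret key. Knowing the key reveals the positions of the defects, and knowing the positions reveals the key. We break this circle by drawing each image first and the position of its defect afterwards. The watermark then encrypts a small function of the key, and the Fact applies.

### 4.2 A Lower Bound for White Noise

The linear cost also arises without a watermark. Let $B$ have independent $N(0,\sigma^2)$ pixels and let $\theta\in\{-1,1\}^V$, with

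$$\mu^2:=k/\sigma^2=2\beta\log d,\qquad \beta>1\text{ fixed}.\tag{4}$$

Gray levels are real here, and the proof of Theorem 1 is unchanged if arithmetic operations are counted. The family is inspectable with $R=k$. Indeed, compare $\max_j\langle\theta_j,X\rangle/(\sigma\sqrt k)$ with $\sqrt{(1+\beta)\log d}$ and use Gaussian tail bounds. Theorem 1(ii) thus gives efficient learning from at most $k^{13}A$ images of each class.

A *statistical query algorithm with sample parameter $N$* (Feldman et al. 2017) adaptively chooses $[0,1]$-valued functions of one passed image, or of one flagged image and its box. If a query has mean $\bar\phi$, the answer may be any number within $\max\{1/N,\sqrt{\bar\phi(1-\bar\phi)/N}\}$ of it. This models training, with any architecture, on averages whose accuracy is that of $N$ images.

**Theorem 3.** *Assume (1) and (4), and fix $\epsilon\in(0,1/2)$. There is $c=c(\epsilon,\beta)>0$ with the following property. If $N\le A/(8kd^\epsilon)$, then for some valid choice of answers, every algorithm making at most $e^{ck}$ queries has error at least $1/2-o(1)$, averaged over uniform $\theta$.*

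**Practical implications.** A finer image can always be downsampled, so an upgrade need not harm the detection of defects that the old camera handled. Our bounds price the use of extra pixels to find defects that still span only $k$ of them.

Suppose that pass/fail labels are retained. The worst-case training set grows linearly with the pixel count if dependence stays at the pixel scale. It grows quadratically if the texture varies over a fixed fraction of the product. The growth disappears if inspectors keep marking boxes with a fixed number of pixels. Within this model, an upgrade should therefore be budgeted together with more precise marking. Random label errors matter much less, because the same orders hold for every fixed $\delta<1/2$.

## 5. Concluding Remarks and Possible Generalizations

For small additive defects, resolution has no statistical price. Under standard hardness assumptions, its worst-case computational price is $A\min(A,R)$, up to a polynomial in the window size.

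The results have three limitations. First, we have not optimized the factor $k^{12}$, and we make no numerical claims. Second, the lower bounds need growing $k$. They do not explain the five-pixel experiment of Kang et al., where exhaustive search is feasible. Third, the quadratic lower bound uses a constructed texture, and for white noise we prove only the nearly linear statistical query bound. Whether the quadratic cost occurs for natural textures remains open. So does the sharp dependence on $k$ when the defect fills a fixed fraction of the image.

## Appendix. Proofs of Proposition 1 and Theorems 1, 2 and 3

Implied constants may depend on $C$ and $\delta$. All inequalities are for sufficiently large $k$.

### Proof of Proposition 1

Since $X=B$ outside $J+V$, the estimator equals

$$\sum_{x\in\mathcal A+V-V}\big(\phi_x(B)-\phi_x(Y)\big)+\sum_{x\in\mathcal N(J)}\big(\phi_x(X)-\phi_x(B)\big)+\sum_{x\in\mathcal N(J')}\phi_x(Y).$$

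Given $J$, the first sum has mean zero. It has at most $4kA$ bounded terms, and by (T2) each is correlated with $O(\min(kA,R))$ others. Its variance is therefore $O(k^2AH)$. The other two sums are $O(k)$. Their total mean is $\Psi$, because $(B,J)$ and $(Y,J')$ have the same law. ∎

### Proof of Theorem 1

**Part (i).** There are at most $(2k+1)^k$ candidates $\theta'$ for $\theta^\circ$. Choose one for which $f(\theta',\cdot)$ disagrees with the fewest training labels. The expected fraction of disagreements is $\delta+(1-2\delta)\,\mathrm{error}(f(\theta',\cdot))$. By Hoeffding's inequality and a union bound, the expected largest deviation is $O(\sqrt{k\log k/N})=o(1)$. The chosen classifier thus has expected error at most $\mathrm{error}(f(\theta^\circ,\cdot))+o(1)$.

**Part (ii).** Define

$$\alpha(u)=\sum_x\theta(x)\theta(x+u),\qquad \alpha(u,v)=\sum_x\theta(x)\theta(x+u)\theta(x+v).$$

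*The mean.* Condition on the box, and fix pixels $(x_1,x_2,x_3)=(x,x+u,x+v)$. For a random image $X$, let $M_X=\mathbb E\exp(\sum_i\xi_iX_{x_i})$, treated as a formal series in $\xi$ modulo terms of degree four. Products of the pixel values have means given by the coefficients of $\xi_1\xi_2$ and $\xi_1\xi_2\xi_3$. The combination (2) corresponds to

$$M_X(4-6M_Y+4M_Y^2-M_Y^3)=M_X\frac{1-(1-M_Y)^4}{M_Y}=\frac{M_X}{M_Y}.$$

For $G\subseteq\Omega$, put

$$F_G=\frac1{|G|}\sum_{j\in G}\Big(\exp\Big(\sum_i\xi_i\theta_j(x_i)\Big)-1\Big).$$

At most $3k$ values of $j$ contribute, so the coefficients of degree $i$ are $O(k^{i+1}/|G|)$. We have $M_X=M_B(1+(1-\delta)F_{\mathcal A})$ and $M_Y=M_B(1+\delta F_\Omega)$. Hence

$$\frac{M_X}{M_Y}=1+(1-\delta)F_{\mathcal A}-\delta F_\Omega-\delta F_\Omega\,\frac{(1-\delta)F_{\mathcal A}-\delta F_\Omega}{1+\delta F_\Omega}.$$

The last term has coefficients $O(k^5/(Ad))$. Sum over $x\in\mathcal A^+$, using $|\mathcal A^+|\le kA$ and $d\ge k^8$. This gives

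$$\mathbb E\widehat\Phi_u=\kappa\,\alpha(u)+O(k^{-2}),\qquad \mathbb E\widehat\Phi_{u,v}=\kappa\,\alpha(u,v)+O(k^{-2}),$$

where $\kappa=1-\delta-\delta|\mathcal A^+|/d\in[1-2\delta,1]$ is the same for every box.

*The variance.* Condition also on the presence and positions of all defects in the group, and write (2) as a sum over $x\in\mathcal A^+$. By (T1) and Hölder's inequality, each term has $L^2$-norm $O(k^3)$. By (T2), terms more than $7r$ apart are independent. The conditional variance is therefore

$$O\big(k^6|\mathcal A^+|\min(|\mathcal A^+|,R)\big)=O(k^8AH).$$

A term whose pixels avoid all defects has conditional mean zero, since $M_B/M_B=1$. There are $O(k)$ other terms, so the conditional mean is $O(k^4)$. Thus $\operatorname{Var}\widehat\Phi=O(k^8AH)$.

*Inversion.* Let $x_-$ and $x_+$ be the first and last nonzero pixels of $\theta$ in lexicographic order, and let $u^*=x_+-x_-$. The order is translation invariant, so $\alpha(u)=0$ for $u>u^*$. As in Bendory et al. (2019, equation (4.1)),

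$$\alpha(u^*)=\theta(x_-)\theta(x_+),\qquad \alpha(u^*,v)=\alpha(u^*)\,\theta^\circ(v).$$

In particular $|\alpha(u^*)|\ge1$. Put $\varepsilon=(1-2\delta)/(8k)$. There are at most $8k$ averages $\bar\Phi_u$ and $\bar\Phi_{u^*,v}$. By Chebyshev's inequality, all lie within $\varepsilon$ of $\kappa\alpha(u)$ and $\kappa\alpha(u^*,v)$, respectively, except with probability $O(k^{11}AH/N)=O(1/k)$. On this event $\hat u=u^*$, and

$$\left|\frac{\bar\Phi_{u^*,v}}{\bar\Phi_{u^*}}-\theta^\circ(v)\right|\le\frac{(k+1)\varepsilon}{\kappa-\varepsilon}<\frac12 .$$

Rounding gives $\theta^\circ$. The computation takes $O(k^2Nd)$ arithmetic operations. ∎

### Proof of Theorem 2

**Parameters.** Let $t=8C$, and take the scheme from the Fact with $L(n)=n^{t+3}$. Its ciphertexts, including any public data needed for decryption, have length at most $n^{c_1}$ for some constant $c_1$. Put

$$n=\big\lfloor k^{\min(1/c_1,\;1/(9t))}\big\rfloor,\qquad m=n+2,\qquad \gamma=(m/b)^{t+1}.$$

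Then a ciphertext fits in $k$ bits, $d$ is bounded by a polynomial in $n$, and

$$m^t\le k^{1/8},\qquad m/b\le k^{-3/8},\qquad \gamma\le k^{-3C}.\tag{5}$$

Identify $[m]$ with the first $m$ pixels of the first row of $V$.

**The grain texture.** Partition $\Omega$ into square *cells* of area $H$, so that each box is a union of cells. For every cell $Q$ and every nonempty $S\subseteq[m]$ with $|S|\le t$, independently draw a count $M_{Q,S}$ with law

$$\mathbb P(M=i)=\binom{i+2}{2}(1-q)^3q^i,\qquad \frac q{1-q}=bH.$$

Place $M_{Q,S}$ grains $\mathbf 1_{j+S}$ at independent uniform positions $j\in Q$, and let $U$ be the sum of all grains. Independently, let $W$ have independent integer pixels with $\mathbb P(W_x=w)\propto(1+1/b)^{-|w|}$. Put $Z=U+W$, and let $p>0$ be its probability mass function.

For $S\subseteq[m]$, the density of $Z+\mathbf 1_{j+S}$ with respect to $Z$ is

$$\rho_{j,S}(z)=p(z-\mathbf 1_{j+S})/p(z).$$

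Let $h(w)=\mathbb P(W_x=w-1)/\mathbb P(W_x=w)-1$, so that $|h|\le1/b$. A change of measure in $W$ gives $\rho_{j,S}(z)=\mathbb E[\prod_{x\in j+S}(1+h(W_x))\mid Z=z]$. Define

$$g_{j,S}(z)=\mathbb E\Big[\prod_{x\in j+S}h(W_x)\,\Big|\,Z=z\Big],\qquad |g_{j,S}|\le b^{-|S|}.$$

Expanding the product shows that $\rho_{j,\tau}=\sum_{S\subseteq\tau}g_{j,S}$ for every $\tau\subseteq[m]$. Consequently, at every $z$,

$$|\rho_{j,\tau}-1|\le\frac12,\qquad \Big|\rho_{j,\tau}-\sum_{S\subseteq\tau,\ |S|\le t}g_{j,S}\Big|\le2\gamma.\tag{6}$$

The first lemma shows that the grains conceal every pattern on $[m]$, although they do not depend on it.

**Lemma 1.** *For a box $\mathcal A$, let $\bar\rho_\tau=A^{-1}\sum_{j\in\mathcal A}\rho_{j,\tau}$. Uniformly in $\tau\subseteq[m]$,*

$$\|\bar\rho_\tau-1\|_{L^2(p)}^2=O\big(k^{-3/4}/(AH)\big).$$

*Proof.* First let $1\le|S|\le t$. Adding a grain of shape $S$ at a uniform position in $\mathcal A$ is equivalent to increasing $M_{Q,S}$ by one for a uniformly chosen cell $Q\subseteq\mathcal A$. Hence

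$$\bar\rho_S(Z)=\mathbb E\Big[\frac HA\sum_{Q\subseteq\mathcal A}\ell(M_{Q,S})\,\Big|\,Z\Big],\qquad \ell(i)=\frac{\mathbb P(M=i-1)}{\mathbb P(M=i)}=\frac{i}{(i+2)q}.$$

We have $\mathbb E\ell(M)=1$ and

$$\operatorname{Var}\ell(M)=\frac4{q^2}\operatorname{Var}\frac1{M+2}\le\frac4{q^2}\,\mathbb E\frac1{(M+1)(M+2)}=\frac{2(1-q)^2}{q^2}=\frac2{kH^2}.$$

The $A/H$ counts are independent, and conditioning does not increase variance. Therefore

$$\|\bar\rho_S-1\|_{L^2(p)}^2\le\frac2{kAH}.\tag{7}$$

For nonempty $S$, Möbius inversion gives

$$g_{j,S}=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}(\rho_{j,S'}-1).$$

Average over $j\in\mathcal A$ and apply (6) and (7). There are at most $m^t$ nonempty sets $S$ with $|S|\le t$, so

$$\|\bar\rho_\tau-1\|_{L^2(p)}\le m^t2^t\sqrt{2/(kAH)}+2\gamma.$$

The claim follows from (5) and $AH\le k^{2C}$. ∎

**The watermark and the defect.** Generate a key pair with secret key $s$. Partition $\Omega$ into $b\times b$ *tiles*. On each tile, let $T\in\{0,1\}^\Omega$ spell a fresh encryption of the parity of the sum of $Z$ over that tile, padded with zeros. Let $\tau=\tau(s)\subseteq[m]$ have indicator vector

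$$(1,s_1,\dots,s_n,\ s_1\oplus\dots\oplus s_n),$$

so that $|\tau|$ is odd. The instance is

$$B=2Z+T,\qquad \theta=2\cdot\mathbf 1_\tau .$$

We check (T1) and (T2) for a fixed key pair. The number of grains of one shape anchored at one pixel has $i$-th factorial moment $3\cdot4\cdots(i+2)\,b^i$, and hence $L^6$-norm $O(b)$. Also $\|W_x\|_6=O(b)$. Thus $\|B_x\|_6=O(m^tb)=O(k^{5/8})$, which gives (T1). The value $B_x$ depends only on the noise and encryption coins of its tile and on the grains of cells within distance $2b$ of $x$. Sets more than $4b+r$ apart therefore use disjoint independent variables. Since $b\le r$, this gives (T2).

**Part (i).** The pattern $\theta^\circ=\theta$ reveals $s$. On each tile of an image $X$, decrypt $X\bmod2$ and compare the result with the parity of $\sum\lfloor X_x/2\rfloor$. Signal if they disagree on some tile.

Suppose that all decryptions are correct. An IC image then has no disagreement. An OC image has disagreements exactly on the tiles containing an odd number of pixels of $J+\tau$. There is at least one such tile, because $|\tau|$ is odd.

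By Markov's inequality, with probability $1-o(1)$ the key pair has decryption error at most $d^{-2}$ for both plaintexts. Let the family consist of the instances with such keys, under the induced distribution. A union bound over tiles, together with (T1) for clipping, proves part (i). Conditioning on these keys changes probabilities by $o(1)$, so we omit the conditioning from now on.

**Drawing the position after the image.** Write $J=*$ if there is no defect, with $\rho_{*,\tau}=1$ and $\mathbf 1_{*+\tau}=0$. For any training or monitored image $X$, let $\pi$ be the law of $J$ given the reported box, if there is one. It does not depend on the key. With $z=\lfloor X/2\rfloor$, the pair $(z,J)$ has mass function

$$\pi(j)\,p(z)\,\rho_{j,\tau}(z).\tag{8}$$

Given this pair, $X\bmod2$ consists of fresh encryptions of the tile parities of $z-\mathbf 1_{J+\tau}$. The second lemma shows that these plaintexts can be generated by small circuits in the key.

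**Lemma 2.** *Fix $\pi$ and $z$. There is a random map $s\mapsto\tilde J(s)$, whose law depends only on $(\pi,z)$, with two properties.*

*(a) For every $s$, the law of $\tilde J(s)$ is within total variation distance $O(n\gamma)$ of the law proportional to $\pi(j)\rho_{j,\tau(s)}(z)$.*

*(b) For every realization of the map and every tile, the tile parity of $z-\mathbf 1_{\tilde J(s)+\tau(s)}$ is computed from $s$ by a circuit of size at most $L(n)$.*

*Proof.* Draw $j_1,j_2,\dots$ from $\pi$ and $w_1,w_2,\dots$ uniformly from $[0,2]$, all independently. Accept the first $j_l$ with $w_l\le\rho_{j_l,\tau}(z)$. By (6), this samples the required law exactly, and each trial succeeds with probability at least $1/4$.

Now stop after $n$ trials, returning $*$ if none succeeds. For $j\ne*$, also replace $\rho_{j,\tau}(z)$ by

$$\sum_{|S|\le t}\tilde g_{j,S}\,\mathbf 1\{S\subseteq\tau(s)\},$$

where $\tilde g_{j,S}$ is $g_{j,S}(z)$ rounded to a multiple of $2^{-n}$. Call the output $\tilde J(s)$. By (6), it differs from the exact output with probability at most

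$$(3/4)^n+n(2\gamma+m^t2^{-n})=O(n\gamma).$$

The last equality holds because $1/\gamma$ is bounded by a polynomial in $n$. This proves (a).

Fix the $j_l$ and $w_l$. The numbers $\tilde g_{j_l,S}$ are now constants with $O(n)$ bits. Each trial adds $O(m^t)$ of them, selected by conjunctions of at most $t$ bits of $\tau(s)$, and compares the sum with a constant. The $n$ trials thus need $O(n^{t+2})$ gates. For each $l$, the tile parity of $z-\mathbf 1_{j_l+\tau(s)}$ is a constant plus the parity of a fixed subset of the bits of $\tau(s)$. Computing these parities and selecting the accepted one needs $O(n^2)$ further gates. The total is at most $n^{t+3}$, which proves (b). ∎

The circuits in Lemma 2 need not be found efficiently, because they will be built into a nonuniform adversary.

**Part (ii).** Fix which monitored images are OC. There are $3N$ images in all. We may give the chart the public key as well. Consider four experiments.

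*Experiment 0* is the true one. By (8), we can generate the keys and boxes first. We then draw each $z_i$ from its marginal law, draw each $J_i$ given $z_i$ and $s$, and finally produce the ciphertexts.

*Experiment 1* draws the $z_i$ independently from $p$ and leaves all later steps unchanged. Given the keys and boxes, the original law of $z_i$ is a mixture of $p$ and of laws $p\bar\rho_\tau$ for various boxes. By Lemma 1 and convexity, its $\chi^2$ divergence from $p$ is $O(k^{-3/4}/(AH))$. Kullback–Leibler divergence is bounded by $\chi^2$ divergence and adds over independent images. Since $N\le AH$, Pinsker's inequality shows that Experiments 0 and 1 differ by $O(k^{-3/8})$ in total variation.

*Experiment 2* replaces each $J_i$ by an independent copy of the map $\tilde J_i(s)$ from Lemma 2. The change in total variation is $O(Nn\gamma)=o(1)$, by (5) and $N\le k^{2C}$.

*Experiment 3* replaces every plaintext by $0$. Let $\omega$ collect the boxes, the $z_i$ and the maps $\tilde J_i$. In Experiments 2 and 3, $\omega$ is independent of the keys. By averaging, some fixed $\omega$ gives a gap in signal probabilities at least as large as the overall gap. Build into an adversary its boxes, its clipped gray levels and its plaintext circuits. The adversary submits one circuit per tile to the oracle, assembles the images $2z_i+T_i$, and runs the chart. Its size is polynomial in $d$, hence in $n$, and its queries have size at most $L(n)$. The two oracles of the Fact produce Experiments 2 and 3, respectively. The gap is therefore $o(1)$.

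In Experiment 3, the chart sees the public key, the boxes, independent draws from $p$ and encryptions of zero. This distribution does not depend on which monitored images are OC, and part (ii) follows. Applying it to a chart that classifies only the first monitored image proves the final assertion. ∎

### Proof of Theorem 3

We use the pairwise correlation method of Feldman et al. (2017). Let $\mathbb E_0$ refer to white noise with an independent uniform box. The density of an OC image with its box is $1+\Delta_\theta$, where

$$\Delta_\theta=\frac1A\sum_{j\in\mathcal A}\Big(\exp\Big(\frac{\langle\theta_j,X\rangle-k/2}{\sigma^2}\Big)-1\Big).$$

Mislabeling only multiplies $\Delta_\theta$ by a number in $[0,1]$. Passed images and the test image are covered by the same calculation with $\mathcal A=\Omega$. Disjoint windows contribute nothing to the correlation, so

$$\mathbb E_0[\Delta_\theta\Delta_{\theta'}]\le\frac1A\sum_{u\in V-V}\exp\big(\langle\theta,\theta'_u\rangle/\sigma^2\big).\tag{9}$$

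Put $\eta=\epsilon/(4\beta)$ and $\nu=2\eta k/\mu^2$. By (1) and (4), $\nu\ge1$. For independent uniform $\theta$ and $\theta'$, the variable $\langle\theta,\theta'_u\rangle$ is a sum of at most $k$ independent signs. Each exponential in (9) therefore has $L^\nu$-norm at most $e^{\nu\mu^4/(2k)}=e^{\eta\mu^2}$.

Let $G$ be any set of patterns with probability at least $e^{-\eta^2k}$, and let $\Delta_G$ be the average of $\Delta_\theta$ over $G$. Hölder's inequality gives

$$\mathbb E_0\Delta_G^2\le\frac{4k}{A}\,e^{2\eta^2k/\nu}e^{\eta\mu^2}=\frac{4kd^\epsilon}{A}.$$

Take a query $\phi$ with $\phi_0=\mathbb E_0\phi$. Apply Cauchy–Schwarz to $\phi-\phi_0$ and $\Delta_G$, treating the two signs of the deviation separately. Outside a set of patterns of probability at most $2e^{-\eta^2k}$, the true mean $\bar\phi$ satisfies

$$(\bar\phi-\phi_0)^2\le\phi_0(1-\phi_0)\frac{4kd^\epsilon}{A}\le\frac{\phi_0(1-\phi_0)}{2N}.\tag{10}$$

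Writing $y=|\bar\phi-\phi_0|$, we obtain $2Ny^2\le\bar\phi(1-\bar\phi)+y$. Hence $y\le\max\{1/N,\sqrt{\bar\phi(1-\bar\phi)/N}\}$, and $\phi_0$ is a valid answer.

Fix the algorithm's random choices, and let the oracle answer $\phi_0$ whenever this is valid. Take $c=\eta^2/2$. By a union bound over the queries made when all answers are $\phi_0$, the oracle gives exactly those answers for all but an $o(1)$ fraction of patterns. For these patterns, the algorithm returns one and the same classifier.

Apply the first inequality of (10) to that classifier, with $A=d$. For all but an $o(1)$ fraction of patterns, its signal probabilities on IC and OC images differ by at most $\sqrt{kd^{\epsilon-1}}=o(1)$. Its average error is therefore at least $1/2-o(1)$. ∎
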